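# Learning Low-Rank POMDPs without Short Memory: The Boundary of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which sensors allow partially observable Markov decision processes (POMDPs) to be solved in polynomial time. Let $\rho$ be the largest probability with which every state can be guessed from one observation. With $A$ actions, we plan in time $n^{O(\log A/\rho)}$. If the POMDP is also observable, we learn in the same time and use no oracle. Here $n$ collects the problem size, the inverse accuracy and, for learning, the inverse observability constant. The bounds are polynomial for fixed $A$ and $\rho$, even when the Bayes filter does not forget quickly.

Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor. Under the same hypothesis and for fixed $A$, a class of sensors closed under adding information admits polynomial-time planning, or learning, if and only if $\rho$ is bounded away from zero on it.

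The upper bounds follow from one reduction of reinforcement learning to next-observation prediction. It applies to low-rank predictive state representations in which the distant past acts through few directions, and it handles rich observations given a maximum likelihood oracle.

## 1 Introduction

An agent in a POMDP sees the state only through a noisy sensor. Planning is PSPACE-hard in general (Papadimitriou and Tsitsiklis, 1987), and learning can require exponentially many episodes. The statistical obstacle is now well understood: polynomially many episodes suffice when the observation law determines the state law with polynomial conditioning (Jin et al., 2020; Liu et al., 2022; Zhan et al., 2022). The algorithms behind these results search over confidence sets of models and are not efficient.

Most computational results rely on short memory. Golowich et al. (2022a,b) show that the Bayes filter of a $\gamma$-observable POMDP forgets at a rate governed by $\gamma$. They obtain quasi-polynomial algorithms for constant $\gamma$. Guo et al. (2023) carry this approach to low-rank POMDPs with a maximum likelihood estimation (MLE) oracle, and propose an extension to predictive state representations (PSRs) as future work.

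Short memory has two limitations. First, a window of $L$ steps takes $(OA)^L$ values when there are $O$ observations, which is superpolynomial even for two actions. Second, many statistically easy POMDPs have no short memory. One persistent hidden bit that is only faintly observed is enough to destroy it. This leads to the question of this paper:

> *Which sensors allow a POMDP to be planned and learned in polynomial time, whatever its transitions?*

We answer it for a bounded number of actions. That restriction is needed, since Golowich et al. (2022a) rule out polynomial time with many actions even for constant $\gamma$. The answer is given by the *guessing probability* $\rho$ of the sensor, which Dobson et al. (2026) introduced under the name decodability.

- **A general reduction (Theorem 1).** Suppose that, given the last $L$ steps, the earlier history moves the predictive state in essentially $k$ directions. Then reinforcement learning reduces to prediction with overhead $A^{O(L)}n^{O(k)}$. Short memory is the case $k=1$.
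- **Polynomial time (Theorem 2).** Guessing probability $\rho$ forces $k=O(1/\rho)$ and $L=O(\rho^{-1}\log n)$. In particular, $\alpha$-weakly revealing POMDPs can be learned in polynomial time, without oracles, for fixed $A$ and $\alpha$.
- **A dichotomy (Theorem 3).** The exponent $\log A/\rho$ is optimal. Among assumptions preserved when the sensor is improved, none weaker than $\rho=\Omega(1)$ gives polynomial time.

| Work | Setting | Task | Computation |
|---|---|---|---|
| Liu et al. (2022) | weakly revealing | learning | optimistic search over models |
| Golowich et al. (2022a,b) | $\gamma$-observable | both | $(OA)^{O(\gamma^{-4}\log n)}$ |
| Guo et al. (2023) | low rank, short memory | learning | MLE and backups over windows |
| Dobson et al. (2026) | guessing probability $\rho$ | planning | $n^{O(\rho^{-1}\log(H/\epsilon))}$ |
| **Corollary 1** | low rank, $L$-step decodable | learning | MLE and $A^{O(L)}\mathrm{poly}(n)$ |
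| **Theorem 2** | guessing probability $\rho$ | planning | $n^{O(\log A/\rho)}$ |
| **Theorem 2** | the same, and $\gamma\ge1/n$ | learning | $n^{O(\log A/\rho)}$, no oracle |

*Table 1. Here $H$ is the horizon and $\epsilon$ the accuracy. In the low-rank rows, $n$ involves the rank in place of the numbers of states and observations.*

## 2 Related Work

**Planning in POMDPs.** The closest work is Dobson et al. (2026). They give a quasi-polynomial planner for constant $\rho$. They also show that constant $\ell_1$- or $\ell_2$-observability implies constant $\rho$, and that $\ell_2$-observability does not imply fast forgetting. Earlier planners are exponential in the rank (Even-Dar et al., 2005) or polynomial in a covering number of the reachable beliefs (Hsu et al., 2007). We cover the beliefs *conditionally on a recent window* and never enumerate the windows. Our lower bound uses the erasure sensors of Golowich et al. (2022a), but it has to work with a constant number of states.

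**Learning and representation learning.** Efroni et al. (2022) introduced $L$-step decodability and showed that it requires $A^{\Omega(L)}$ episodes. Guo et al. (2023) use $A^{2L}\mathrm{poly}(n)$ episodes and an MLE oracle. As Zhang et al. (2024) observe, their backup is not linear in the learned features, because consecutive windows overlap. Zhang et al. propose a practical alternative and analyze its sample complexity. Huang et al. (2023) give an MLE-based algorithm for PSRs that calls a planner. We bound the whole computation.

**Techniques.** Lemma 1 is a form of multilevel Monte Carlo (Giles, 2008) for nested expectations, close to Beck et al. (2020, 2023) and Syed and Wang (2023). Reusing one random sample through likelihood weights goes back to Rust (1997). Optimistic bounds extended from stored points appear in Smith and Simmons (2004) and Pazis and Parr (2013). Our tabular predictor uses the observable-operator moments of Jin et al. (2020). The potential in Proposition 2 is the one minimized by the Lewis position (Lewis, 1978).

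## 3 Preliminaries

**Notation.** The state, action and observation sets are finite, with sizes $S$, $A\ge2$ and $O$. Stochastic matrices act on column vectors. We write $\sigma_k$ for the $k$-th largest singular value and $[x]_+=\max(x,0)$. Throughout, $0<\epsilon\le1/2$.

**POMDP setting.** At step $h\in[H]$ the sensor emits $o_h\sim\mathbb O_h(\cdot\mid s_h)$. The agent receives a known reward $r_h(o_h)\in[0,1/H]$ and picks $a_h$. Then $s_{h+1}\sim\mathbb P_h^{a_h}(\cdot\mid s_h)$.

A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. It is *reachable* if some policy gives it positive probability. We use the costs $1/H-r_h$ and write $J^*(\tau)\in[0,1]$ for the optimal remaining cost. Running times include the time the returned policy needs to choose an action.

A *block* $z$ is a sequence of consecutive observation–action pairs. We write $c(z)$ for its cost, $P(z\mid\tau)$ for the product of the conditional probabilities of its observations, and $\pi(z)$ for the product of its action probabilities. Any product of conditional observation laws is called a *block law*. Sums over $z$ range over both observations and actions. Put
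$$\mathcal T(g)=\max_\pi\sum_z\pi(z)g(z).$$

**Low-rank structure.**

**Definition 1.** A *representation of dimension $d$* consists of sets
$$X_h\subset\{x\in\mathbb R^{d_h}:\mathbf 1^\top x=1,\ \|x\|_\infty\le1\},\qquad d_h\le d,$$
each containing the standard basis, together with an initial state $x_0\in X_0$ and matrices $B_h(o,a)$. For every $x\in X_{h-1}$ we require
$$B_h(o,a)x=p(o\mid x)\,x',$$
where $p(\cdot\mid x)$ is a distribution and $x'\in X_h$. These updates define a state $x(\tau)$, and $p(\cdot\mid x(\tau))$ must be the law of the next observation.

We write $B_z$ for the product of the matrices along $z$. Let $\nu$ be the block law obtained by starting from a uniformly random basis vector. Expanding in the basis gives
$$P(z\mid\tau)\le d\,\nu(z),\qquad \mathcal T(\|B_zv\|_1)\le d\|v\|_1. \tag{1}$$

Every PSR of rank $d$ has a representation. Take as a basis a maximum-volume subset of the reachable predictive states, so that all coefficients lie in $[-1,1]$ by Cramer's rule.

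A POMDP has *rank $d$* if, for each $h$, the columns of the matrices $\mathbb P_h^a$ together span at most $d$ dimensions. A maximum-volume subset of these columns gives $\mathbb P_h^a=\Omega_h\Psi_h^a$, where $\Omega_h$ is stochastic and $\Psi_h^a$ has entries in $[-1,1]$. Let $\Omega_0$ be the initial law and $E_{h,o}=\mathrm{diag}(\mathbb O_h(o\mid\cdot))$. The *latent representation* is
$$B_h(o,a)=\Psi_h^aE_{h,o}\Omega_{h-1}. \tag{2}$$
In the tabular case we may take $d=S$ and $\Omega_h=I$ for $h\ge1$.

**Sensors.** A sensor is *$\gamma$-observable* if $\|\mathbb O(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$. It is *$\alpha$-weakly revealing* if $\sigma_S(\mathbb O)\ge\alpha$. Its *guessing probability* is
$$\rho(\mathbb O)=\max_{g}\min_s\sum_o\mathbb O(o\mid s)\,g(s\mid o),$$
where $g$ ranges over randomized maps from observations to states.

**Summaries and predictors.** A *summary* is a map $y(\tau_h)=Y_hx(\tau_h)$ with $\|Y_hv\|_1\le\|v\|_1$ that is constant at $h=H$. For $\Lambda\ge1$ put $D(y,y')=\Lambda\|y-y'\|_1$. The summary is *$\Lambda$-sufficient* if
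$$|J^*(\tau)-J^*(\tau')|\le D(y(\tau),y(\tau'))$$
for all reachable histories of equal length.

The state itself is a $1$-sufficient summary, since $J^*$ is a minimum of linear functions with coefficients in $[0,1]$. Call the process *$(\ell,\Lambda)$-revealing* if the law of the next $\min(\ell,H-h)$ steps under uniform actions is a $\Lambda$-sufficient summary. A $\gamma$-observable POMDP is $(1,1/\gamma)$-revealing.

**Definition 2.** A *predictor of cost $T(\theta)$* takes a policy $\pi$, a time $t$ and an accuracy $\theta$. It uses at most $T(\theta)$ episodes and at most $T(\theta)$ time, apart from running $\pi$. It returns conditional laws $\hat p$ and summaries $\hat y$ such that, for every $h\ge t$,
$$\mathbb E\Big[\|\hat p(\cdot\mid\tau_h)-p(\cdot\mid\tau_h)\|_1+D(\hat y(\tau_h),y(\tau_h))\Big]\le\theta. \tag{3}$$
The expectation covers the training and a fresh episode that follows $\pi$ for $t$ steps and then acts uniformly. Sampling or evaluating $\hat p$ costs at most $T(\theta)$. So does evaluating, on two predicted summaries, a fixed function $\hat D\ge0$ that satisfies $|\hat D-D|\le\theta$.

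**Proposition 1.**

(a) If a representation is known, the summary $y=x$ has an exact predictor. It uses $\mathrm{poly}(d,H)$ *model operations*: arithmetic, evaluating $B_h(o,a)$, and sampling $p(\cdot\mid x)$.

(b) Suppose an $(\ell,\Lambda)$-revealing process lies in a finite class $\mathcal F$ of models whose conditional laws can be sampled and evaluated. One MLE call gives a predictor of cost $\mathrm{poly}(H,\Lambda,1/\theta,\log(|\mathcal F|AO/\delta))$, except with probability $\delta$ over a seed drawn once. Its number of episodes does not depend on $O$.

(c) An unknown $\gamma$-observable POMDP has a predictor of cost $\mathrm{poly}(O,A,H,1/\gamma,1/\theta)$ for the one-step summary. It uses no oracle.

The proof is in Appendix C.

## 4 Warmup: From $L$-step Decodability to Persistent Rank

Following Guo et al. (2023), call a POMDP *$L$-step decodable* if the law of $s_{h+1}$ given a reachable history depends only on its last $L$ steps. In the representation built from reachable states, $B_z$ then has rank at most one for every block of length $L$. We relax this by letting several directions survive.

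**Assumption 1 (Persistent rank).** A representation has *persistent rank $k\ge1$ at lag $L$ with error $\eta$* if
$$\mathcal T\big(\sigma_{k+1}(B_z)\big)\le\eta$$
on every interval of $L$ consecutive steps.

The surviving directions may depend on $z$, and the learner does not know them.

### 4.1 Algorithm Description

We need an estimator whose samples are drawn before the objective is specified.

**Lemma 1 (Sampled tree).** Let $R$ be a block law of length at most $L$, and let $0<\alpha\le1$. By sampling from $R$ one can build a tree with at most $16(12A)^{3L}\alpha^{-4}$ leaves, each a block, and a formula $\hat v$ that reads one number at each leaf. For every fixed function $U$ with values in $[0,1]$,
$$\mathbb E\Big|\hat v(U)-\min_\pi\sum_z\pi(z)R(z)U(z)\Big|\le\alpha.$$

Split the horizon into $K=\lceil H/L\rceil$ blocks, of which the last may be shorter. From now on, except in Appendix C, $\tau_j$ denotes the history after $j$ blocks.

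A *local model* for block $j$ is a pair $G=(p,y)$: a block law $p(z)$, and a summary $y(z)$ at the end of each block. The true local model after $\tau$ is
$$G(\tau)=\big(P(\cdot\mid\tau),\,y(\tau\,\cdot)\big).$$

The algorithm runs in rounds. For each block $j$, round $m$ leaves behind a real history $\tau^m_{j-1}$, called an *anchor*, and a predictor. That predictor supplies:

- a local model $(p_m,y_m)$ after $\tau^m_{j-1}$;
- for each $z$, a local model $G_{m,z}$ after the spliced history $\tau^m_{j-1}z$.

We suppress $j$ in this notation. Let $R_j$ be the average of the $p_m$ over past rounds.

In each round we define functions $q_j$, $\Gamma_j$ and $\mathcal B_j$ backward in $j$, starting from $q_K=0$ and $\mathcal B_{K+1}=0$. For a local model $G=(p,y)$, set
$$\Gamma_j(z;G)=\max_m\ \min\{p(z),Cp_m(z)\}\,\Big[c(z)+q_j(m,z)-\hat D\big(y(z),y_m(z)\big)\Big]_+, \tag{4}$$
$$\mathcal B_j(G)=\min_\pi\sum_z\pi(z)\,\Gamma_j(z;G).$$
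The maximum is over past rounds and is zero if there are none. Each anchor thus proposes a lower bound on the cost after $z$, less a penalty for its distance from the current situation.

The number $q_{j-1}(m,z)$ is an estimate of $\mathcal B_j(G_{m,z})$, defined as follows.

1. Draw one tree for $R_j$ with $\alpha=\theta/(2CM)$, where $M$ is the total number of rounds. All pairs $(m,z)$ share this tree.
2. Apply it to $\Gamma_j(\cdot\,;G_{m,z})/(CMR_j)$, which takes values in $[0,1]$, and multiply the result by $CM$.
3. Clip to $[0,1-(j-1)L/H]$ and round down to a multiple of $\theta/2$.

**Algorithm 1 (Optimism with spliced histories).** For $i=1,\dots,M$:

1. *Backward pass* (if $i>1$). For $j=K,\dots,2$, draw the tree for $R_j$. Store $q_j(m,z)$ for all its leaves $z$ and all $m<i$.
2. *Forward pass.* For $j=1,\dots,K$, call the predictor with the part of $\pi^i$ built so far, time $(j-1)L$ and accuracy $\theta$. It assigns a local model $\hat G=(\hat p,\hat y)$ to each history $\tau_{j-1}$. In block $j$, the policy $\pi^i$ aims to minimize the expectation of $\Gamma_j(z;\hat G)/\hat p(z)$ under $\hat p$. At each step it estimates the optimal continuation value of each action with a fresh tree of accuracy $\xi/(2AL)$, and takes the action with the smallest estimate.
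3. *New anchors.* Run one episode of $\pi^i$. Store its prefixes and the predictors of this round.

Return $\pi^i$ for a uniformly random $i$.

### 4.2 Analysis

Set
$$\xi=\frac{\epsilon}{104H},\qquad \eta=\frac{\xi^2}{12\Lambda d^3},\qquad N_{\rm cell}=\Big(\frac{27\Lambda d^3}{\xi}\Big)^k,$$
$$C=\frac{2d}{\xi},\qquad M=\Big\lceil\frac{dA^LN_{\rm cell}}{\xi}\Big\rceil,\qquad \theta=\frac{\xi^2}{13\,CMLA^{2L}}.$$

**Theorem 1.** Suppose a representation of dimension $d$ satisfies Assumption 1 with this $\eta$, and has a $\Lambda$-sufficient summary with a predictor of cost $T$. Then the output of Algorithm 1 has expected suboptimality at most $\epsilon/4$. By repetition, an $\epsilon$-optimal policy is found with probability $1-\delta$, with time and number of episodes at most
$$A^{O(L)}\Big(\frac{dH\Lambda}{\epsilon}\Big)^{O(k)}\,T(\theta)^2\log^2(2/\delta).$$

**Corollary 1.** An $L$-step decodable POMDP of rank $d$ in a class $\mathcal F$ can be learned with an MLE oracle in total time
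$$A^{O(L)}\,\mathrm{poly}\big(d,H,1/\epsilon,\log(|\mathcal F|O/\delta)\big).$$

*Proof.* Take $k=1$. The optimal cost after the next $L$ steps depends only on those steps. Hence $|J^*(\tau)-J^*(\tau')|\le\sum_z|P(z\mid\tau)-P(z\mid\tau')|$, so the process is $(L,A^L)$-revealing. Apply Theorem 1 and Proposition 1(b). ∎

## 5 Low-rank POMDPs with Guessing Probability $\rho$

### 5.1 The persistent rank

**Proposition 2.** Suppose a POMDP has rank $d$ and all its sensors have guessing probability at least $\rho$. Let $k=\lceil3/\rho\rceil$. On every interval of $L$ steps, the latent representation satisfies
$$\mathcal T(\sigma_k(B_z))\le2d^2e^{-\rho L/4}.$$

### 5.2 Algorithm and Analysis

We run Algorithm 1 with this $k$ and $L=\lceil4\rho^{-1}\log(2d^2/\eta)\rceil$.

**Theorem 2.** Suppose all sensors have guessing probability at least $\rho$. An $\epsilon$-optimal policy can be found with probability $1-\delta$ within the following bounds, each multiplied by $\mathrm{poly}\log(2/\delta)$.

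(a) *Planning.* Given the latent representation of a rank-$d$ POMDP, $(dH/\epsilon)^{O(\log A/\rho)}$ model operations suffice.

(b) *Learning with an MLE oracle.* If a rank-$d$ POMDP is $(\ell,\Lambda)$-revealing and lies in $\mathcal F$, the time is $(dH\Lambda/\epsilon)^{O(\log A/\rho)}\,\mathrm{poly}\log(|\mathcal F|O)$.

(c) *Learning with no oracle.* If the POMDP is $\gamma$-observable, the time is
$$\Big(\frac{SH}{\gamma\epsilon}\Big)^{O(\log A/\rho)}\mathrm{poly}(O).$$
In particular, every $\alpha$-weakly revealing POMDP can be learned in time $(SH/(\alpha\epsilon))^{O(\alpha^{-2}\log A)}\mathrm{poly}(O)$.

Parts (a) and (b) allow more states than observations. In (c), $\gamma$ appears only in the base and may be inverse polynomial. Since $\rho=\Omega(\gamma^2)$ (Dobson et al., 2026), part (b) also covers the observable setting of Guo et al. (2023).

### 5.3 The boundary of polynomial time

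A sensor $\mathbb O'$ *refines* $\mathbb O$ if $\mathbb O=Q\mathbb O'$ for some stochastic matrix $Q$. A class of sensors is *monotone* if it is closed under refinement. Both $\gamma$-observability and a lower bound on $\rho$ define monotone classes. In this subsection all entries are rational.

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, 3-SAT on $N$ variables has no randomized algorithm with running time $2^{cN}$.

**Theorem 3.** Assume rETH and fix $A\ge2$.

(a) There is an absolute constant $c>0$ with the following property. For every $\rho\le1/2$, there is a fixed $\rho$-observable sensor with guessing probability at least $\rho$ for which neither planning nor learning can be done in time $O((H/\epsilon)^{c\log A/\rho})$.

(b) For POMDPs whose sensors lie in a monotone class $\mathfrak S$, the following are equivalent:

1. $\inf_{\mathbb O\in\mathfrak S}\rho(\mathbb O)>0$.
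2. Planning is possible in randomized time polynomial in the input length and $1/\epsilon$.
3. The $\gamma$-observable instances can be learned in time $\mathrm{poly}(S,O,H,1/\gamma,1/\epsilon)$.

## 6 Highlight of the Analysis

**Volume decay.** A correct guess identifies one direction that carries a noticeable share of the mass. Shrinking that direction by half, and rescaling to preserve volume, costs a factor $2^{1/k}$ and gains a factor $1-\rho/2$. So $k$-dimensional volumes decay once $k$ is of order $1/\rho$, although individual beliefs need not merge.

**One tree for all histories.** After a new block, the earlier past is replaced by one of $M$ anchors. The values needed at the leaves of a tree can therefore be stored once and reused for every history. Each tree is independent of the function it is applied to. For this reason estimation errors add across blocks, even though the formula in Lemma 1 has large signed coefficients.

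**Optimism without a global model.** The predictors of different rounds need not be consistent with any one POMDP, and errors could grow exponentially if we chained them. We never predict more than two blocks and one summary beyond a real history. The penalty in (4) gives the same Lipschitz constant at every block. The suboptimality is then a sum of local errors along the real trajectory.

**Counting rounds.** A new anchor is useful for every block that could have followed it, including those that did not occur. Weighting blocks by $\nu$ gives them total weight at most $A^L$, whatever the number of observations.

**Hardness.** If $\rho$ is small, a random partition of the states gives many groups that the sensor can barely distinguish. A belief on $g$ groups stores $g\log(1/\epsilon)$ bits, which is enough to encode a satisfiability instance of that size.

## 7 Conclusion

For boundedly many actions and under rETH, a constant guessing probability is the weakest monotone sensor assumption that makes POMDPs polynomial-time solvable. The algorithm needs only a predictor and extends to PSRs of low persistent rank.

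The polynomials have large degree, and we make no claim of practicality. Our bound on the number of episodes has the same form as our running time, so it is worse than the best purely statistical bounds. We do not know whether it can be brought down to those bounds at the same computational cost.

## A Technical Lemmas

**Proof of Lemma 1.** For a prefix $f$, let $v(f)$ be the optimal conditional value. Put $w(f,o)=\min_av(f,o,a)$, so that $v(f)=\mathbb E_{o\sim R(\cdot\mid f)}w(f,o)$.

We define an estimator $\hat v_l$ for each level $l\ge0$. If $f$ is a complete block, let $\hat v_l(f)=U(f)$. Otherwise put $\hat w_i(f,o)=\min_a\hat v_i(f,o,a)$ and $\hat w_{-1}=0$, and let
$$\hat v_l(f)=\sum_{i=0}^l8^{i-l}\sum_{n=1}^{8^{l-i}}\big(\hat w_i(f,o_{i,n})-\hat w_{i-1}(f,o_{i,n})\big).$$
The samples $o_{i,n}\sim R(\cdot\mid f)$ are independent, and each recursive call uses fresh randomness. None of the sampling depends on $U$.

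We claim that, with $j$ steps remaining, $\hat v_l$ has mean squared error at most $(19A)^j4^{-l}$ and at most $(4A)^j16^l$ leaves. This is clear for $j=0$. For $j\ge1$, put $b=A(19A)^{j-1}$. By induction, $\mathbb E(\hat w_i-w)^2\le b4^{-i}$ for all $i\ge-1$.

- The means telescope, so the squared bias is at most $b4^{-l}$.
- Each difference has second moment at most $9b4^{-i}$. The variance is therefore at most $\sum_i8^{i-l}\,9b4^{-i}\le18b4^{-l}$.
- The number of leaves is at most $\sum_i8^{l-i}\,2A(4A)^{j-1}16^i\le(4A)^j16^l$.

This proves the claim. Now take the least $l$ with $4^l\ge(19A)^L\alpha^{-2}$. ∎

For two local models, define
$$\Delta(G,G')=\mathcal T\big(|p-p'|+\min(p,p')\,D(y,y')\big).$$

**Lemma 2 (Cells).** For each $j$ and each value $z$ of block $j$, there are at most $N_{\rm cell}$ disjoint sets of states, called *cells*, with two properties.

(a) From any reachable $\tau_{j-1}$ and under any policy, $x(\tau_{j-1}z)$ lies outside all cells of $z$ with probability at most $\xi$.

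(b) If $x(\tau)$ and $x(\tau')$ share a cell, then $D(y(\tau),y(\tau'))\le\xi$. If also $j<K$, then $\Delta(G(\tau),G(\tau'))\le\xi$.

*Proof.* For $j=K$, use a single cell. Otherwise put $r=\xi/(3\Lambda d^2)$ and $s=r/(4\sqrt d)$. Let $W_z$ be the span of the top $k$ left singular vectors of $B_z$. Choose a Euclidean $s$-net of the ball of radius $\sqrt d$ in $W_z$, of size at most $(1+2\sqrt d/s)^k\le N_{\rm cell}$. Assign each state within distance $s$ of $W_z$ to a net point nearest its projection. The resulting cells have $\ell_1$-diameter at most $4s\sqrt d=r$.

For (a), note that $P(z\mid\tau)\,\mathrm{dist}_2(x(\tau z),W_z)\le\sqrt d\,\sigma_{k+1}(B_z)$. By Markov's inequality, the probability is at most $\sqrt d\,\eta/s=\xi$.

For (b), let $v=x(\tau)-x(\tau')$. Then $D(y(\tau),y(\tau'))\le\Lambda r\le\xi$. Let a next block $z'$ have probabilities $p,p'$ and resulting states $x_+,x'_+$ after $\tau,\tau'$. We have $|p-p'|\le\|B_{z'}v\|_1$ and
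$$p\|x_+-x'_+\|_1\le\|B_{z'}v\|_1+d|p-p'|.$$
By (1), $\Delta\le(1+\Lambda(1+d))\,d\,r\le\xi$. ∎

## B Proof of Theorem 1

Fix a round, and write $\mathcal B_j(\tau)=\mathcal B_j(G(\tau))$. The bracket in (4) lies in $[0,1-(j-1)L/H]$. So does $\mathcal B_j$, and hence clipping its estimate does not increase the error. Since $\theta\le\xi$, we have $|\hat D-D|\le\xi$.

**Lemma 3 (Continuity).** For every policy $\pi$ and all local models $G,G'$,
$$\Big|\sum_z\pi(z)\big(\Gamma_j(z;G)-\Gamma_j(z;G')\big)\Big|\le\Delta(G,G')+2\xi.$$
The same bound holds for $|\mathcal B_j(G)-\mathcal B_j(G')|$.

*Proof.* In each term of (4), the weight changes by at most $|p-p'|$ and the bracket by at most $D(y,y')+2\xi$. The smaller of the two weights is at most $\min(p,p')$, and the brackets are at most one. So $\Gamma_j$ changes by at most $|p-p'|+\min(p,p')(D(y,y')+2\xi)$. Sum against $\pi$. ∎

For block $j$, abbreviate $\tau^m=\tau^m_{j-1}$. Call the pair $(m,z)$ *reliable* if
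$$p_m(z)\ge\tfrac12P(z\mid\tau^m)>0,\qquad D(y_m(z),y(\tau^mz))\le\xi,\qquad |q_j(m,z)-\mathcal B_{j+1}(\tau^mz)|\le3\xi.$$
Let $u_j$ be the sum of $p_m(z)+P(z\mid\tau^m)$ over all unreliable pairs.

**Lemma 4 (Reliability).** We have $C\,\mathbb Eu_j\le\xi$. Moreover, the local model $\hat G$ used in block $j$ of the episode in step 3 satisfies $\mathbb E\,\Delta(\hat G,G(\tau_{j-1}))\le\xi$.

*Proof.* Each anchor is drawn after its predictor is trained, from the policy given to that predictor. So (3) applies to it. Under uniform actions, the $\ell_1$ error of a block law is at most the sum of the expected one-step errors. Summing over all action sequences costs a factor of at most $A^L$ per block. Hence
$$\mathbb E\sum_z|p_m(z)-P(z\mid\tau^m)|\le LA^L\theta,$$
$$\mathbb E\sum_zP(z\mid\tau^m)\,D(y_m(z),y(\tau^mz))\le A^L\theta.$$
The same two bounds for the current round give the second assertion. For $j<K$, the same reasoning over two blocks gives
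$$\mathbb E\sum_zP(z\mid\tau^m)\,\Delta(G_{m,z},G(\tau^mz))\le2LA^{2L}\theta.$$

Condition on past rounds and on the trees for blocks after $j+1$. Then $\Gamma_{j+1}(\cdot\,;G_{m,z})$ is a fixed function, and the tree for block $j+1$ is fresh. By Lemma 1 and the rounding rule,
$$\mathbb E\sum_zP(z\mid\tau^m)\,|q_j(m,z)-\mathcal B_{j+1}(G_{m,z})|\le A^L\theta.$$

By Lemma 3, the third reliability condition holds whenever the errors in the last two displays sum to at most $\xi$ at $z$. It is automatic for $j=K$. By Markov's inequality, the unreliable blocks for anchor $m$ have expected $P(\cdot\mid\tau^m)$-mass at most
$$2LA^L\theta+(2A^L+2LA^{2L})\theta/\xi\le6LA^{2L}\theta/\xi.$$
Their expected $p_m$-mass is larger by at most $LA^L\theta$. Summing over $m$ gives $\mathbb Eu_j\le13MLA^{2L}\theta/\xi=\xi/C$. ∎

**Lemma 5 (Optimism).** Put $e_j=\sum_{j'=j}^K(5\xi+Cu_{j'})$. Every reachable $\tau=\tau_{j-1}$ satisfies $\mathcal B_j(\tau)\le J^*(\tau)+e_j$.

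*Proof.* We use backward induction, the case $j=K+1$ being trivial. Suppose $(m,z)$ is reliable and $P(z\mid\tau)>0$. The induction hypothesis and sufficiency of the summary give
$$q_j(m,z)\le J^*(\tau^mz)+e_{j+1}+3\xi\le J^*(\tau z)+\hat D(y(\tau z),y_m(z))+e_{j+1}+5\xi.$$
The corresponding term of (4) is therefore at most
$$P(z\mid\tau)\big[c(z)+J^*(\tau z)+e_{j+1}+5\xi\big].$$
An unreliable term is at most $Cp_m(z)$. Sum against an optimal policy for block $j$ and use the Bellman equation. ∎

Let $\nu_j$ be the block law in (1) for block $j$. An anchor $\tau^m$ *covers* the triple $(j,z,\text{cell})$ if $P(z\mid\tau^m)\ge\xi\nu_j(z)>0$ and $x(\tau^mz)$ lies in that cell. Call $z$ *new* for $\tau$ if $\tau$ covers a triple $(j,z,\text{cell})$ that no past anchor covers.

**Lemma 6 (One block).** Along the episode of step 3,
$$\mathbb E\big[c(z_j)+\mathcal B_{j+1}(\tau_j)\big]\le\mathbb E\,\mathcal B_j(\tau_{j-1})+19\xi+\Pr(z_j\text{ is new for }\tau_{j-1}).$$

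*Proof.* Condition on everything before the episode and on $\tau=\tau_{j-1}$. Let $\pi$ be the policy played in block $j$. Each choice of action loses at most $\xi/L$ in expectation for the objective in step 2. Hence
$$\sum_z\pi(z)\Gamma_j(z;\hat G)\le\mathcal B_j(\hat G)+\xi.$$
Applying Lemma 3 twice gives
$$\sum_z\pi(z)\Gamma_j(z;G(\tau))\le\mathcal B_j(\tau)+5\xi+2\Delta(\hat G,G(\tau)). \tag{5}$$

Call $z$ *matched* if $x(\tau z)$ lies in a cell whose triple is covered by a past anchor $m$ with $(m,z)$ reliable. For this $m$, three things hold.

- By (1), $Cp_m(z)\ge d\,\nu_j(z)\ge P(z\mid\tau)$.
- By Lemma 2(b), $\hat D(y(\tau z),y_m(z))\le3\xi$.
- By Lemmas 2(b) and 3, $q_j(m,z)\ge\mathcal B_{j+1}(\tau z)-6\xi$.

So every matched $z$ satisfies
$$\Gamma_j(z;G(\tau))\ge P(z\mid\tau)\big[c(z)+\mathcal B_{j+1}(\tau z)-9\xi\big]. \tag{6}$$

An unmatched block that is not new falls into one of three cases.

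- $P(z\mid\tau)<\xi\nu_j(z)$. This has probability at most $\xi$.
- $x(\tau z)$ lies in no cell. This has probability at most $\xi$, by Lemma 2(a).
- Its triple is covered by a past anchor $m$ with $(m,z)$ unreliable. Then $P(z\mid\tau)\le(d/\xi)P(z\mid\tau^m)$, so this has probability at most $Cu_j$.

For unmatched blocks, use $\Gamma_j\ge0$ and $c+\mathcal B_{j+1}\le1$. Combine these bounds with (5) and (6), take expectations, and apply Lemma 4. ∎

**Suboptimality.** Give the triple $(j,z,\text{cell})$ weight $\nu_j(z)$. The total weight is at most $KA^LN_{\rm cell}$. By (1), the conditional probability that $z_j$ is new is at most
$$d\sum_{z\text{ new for }\tau_{j-1}}\nu_j(z).$$
This is $d$ times the weight newly covered when $\tau_{j-1}$ becomes an anchor. Over all rounds, the expected number of new blocks is therefore at most $dKA^LN_{\rm cell}\le KM\xi$.

Sum Lemma 6 over $j$, bound $\mathcal B_1$ by Lemmas 4 and 5, and average over rounds. The expected suboptimality is at most $(19+6+1)K\xi\le\epsilon/4$.

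One run is thus $\epsilon/2$-optimal with probability at least $1/2$. Make $O(\log(2/\delta))$ runs and estimate each value to within $\epsilon/4$ from fresh episodes. The policy with the best estimate is $\epsilon$-optimal with probability $1-\delta$.

**Running time.** Every tree has at most $N_0=\mathrm{poly}(1/\theta)$ leaves. Evaluating $q_j(m,z)$ for any $z$ reads $N_0M$ stored values of $q_{j+1}$ and uses $O(N_0ML)$ predictor operations. It makes no recursive call.

The backward pass makes at most $KN_0M$ such evaluations, and choosing one action makes at most $AN_0M$. There are $KM$ predictor calls, each running at most $T(\theta)$ episodes. The total is $\mathrm{poly}(1/\theta)\,T(\theta)^2$, and $1/\theta=A^{O(L)}(dH\Lambda/\epsilon)^{O(k)}$. The stored values are rounded, so their bit length does not grow from block to block. ∎

## C Prediction Guarantees

We prove Proposition 1. Part (a) is the exact state update of Definition 1.

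### C.1 Maximum likelihood

Draw $n$ episodes from the policy in (3). Suppose a model's trajectory law is at $\ell_1$-distance more than $u$ from the truth. Its Bhattacharyya coefficient with the truth is then at most $e^{-u^2/8}$. Apply Markov's inequality to the square root of the likelihood ratio. The model has likelihood at least that of the truth with probability at most $e^{-nu^2/8}$.

The MLE therefore has expected $\ell_1$ error at most $u+2|\mathcal F|e^{-nu^2/8}$. This is at most $\theta/(4\Lambda)$ for suitable $u$ and $n=\mathrm{poly}(\Lambda/\theta,\log|\mathcal F|)$. The expected $\ell_1$ error of a conditional law is at most twice the error of the joint law, which gives (3).

For distances, use $\|y-y'\|_1=2\,\mathbb E_y[1-y'/y]_+$ and estimate the expectation by sampling. Use the same random seed for every pair. A pair is specified by two models and two histories. By Hoeffding's inequality and a union bound, $O(\Lambda^2\theta^{-2}H\log(|\mathcal F|AO/\delta))$ samples give $|\hat D-D|\le\theta$ on all pairs, with probability $1-\delta$. ∎

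### C.2 Tabular POMDPs

Here $\hat y=\hat p$ and $D$ is computed exactly. It suffices to predict the next observation under an arbitrary policy $\pi$ with expected $\ell_1$ error at most $\gamma\theta/2$.

**Inverting the sensor.** Write $v=v_0+(\mathbf 1^\top v)b$, where $b$ is a distribution and $\mathbf 1^\top v_0=0$. Since $|\mathbf 1^\top v|\le\|\mathbb Ov\|_1$, observability gives
$$\|v\|_1\le(3/\gamma)\|\mathbb Ov\|_1\quad\text{for all }v. \tag{7}$$
In particular $S\le O$. By duality, every $w\in\mathbb R^S$ equals $\mathbb O^\top c$ for some $c$ with $\|c\|_\infty\le(3/\gamma)\|w\|_\infty$.

**Moments.** Let $\mu_j$ be the law of $s_j$ under $\pi$. Fix a history $\tau_h$ with $h<H$, and define
$$B_j=\mathbb P_j^{a_j}E_{j,o_j},\qquad v_0=\mu_1,\qquad v_j=B_jv_{j-1},\qquad P_j=\mathbf 1^\top v_j.$$
The target is $\mathbb O_{h+1}v_h/P_h$. Let $K_0$ be the single column $\mu_1$, and put
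$$K_j=\mathbb P_j^{a_j}\mathrm{diag}(\mu_j)\mathbb O_j^\top,\qquad F_j=\mathbb O_{j+1}K_j,\qquad N_j=\mathbb O_{j+1}B_jK_{j-1}.$$

The matrix $F_j$ is the joint law of $(o_{j+1},o_j)$ when we follow $\pi$ and then force the action $a_j$. The matrix $N_j$ is a slice of the joint law of $(o_{j+1},o_j,o_{j-1})$ when we force $a_{j-1}$ and $a_j$. Here $o_0$ is a dummy symbol.

Set
$$\beta=\frac{24H^2O}{\gamma\theta},\qquad\kappa=\frac{6\beta}{\gamma},\qquad\epsilon_0=\frac1{H\kappa^3\beta}.$$
Polynomially many episodes give empirical versions $\hat F_j,\hat N_j$ of all these matrices, for all actions and observations. With probability $1-1/\beta$, each has entrywise $\ell_1$ error at most $\epsilon_0$.

**The predictor.** Given $\tau_h$, put $c_0=1$ and $\hat P_j=\mathbf 1^\top\hat F_jc_j$. Use a fixed linear programming algorithm to find $c_1,\dots,c_h$ satisfying
$$\|c_j\|_\infty\le\kappa\hat P_j,\qquad\|\hat F_jc_j-\hat N_jc_{j-1}\|_1\le\epsilon_0\kappa(\hat P_{j-1}+\hat P_j). \tag{8}$$
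Return the normalized positive part of $\hat F_hc_h$. If this is undefined, return the uniform law.

**Typical histories.** Let $b_j$ be the posterior law of $s_j$. Consider the following conditions, for all $s$ and all $1\le j\le l\le h$:

1. $b_j(s)\le\beta\mu_j(s)$.
2. $P_{j-1}\le\beta P_j$.
3. $\|B_l\cdots B_{j+1}e_s\|_1\le\beta P_l/P_j$.

The first fails with probability at most $HS/\beta$, since $\mathbb Eb_j=\mu_j$. The second fails with probability at most $HO/\beta$. In the third, $\|B_l\cdots B_{j+1}e_s\|_1P_j/P_l$ is a likelihood ratio with conditional mean at most one. So it fails with probability at most $H^2S/\beta$.

Including the estimation event, the total failure probability is at most $4H^2O/\beta$. Assume from now on that nothing fails.

**Feasibility.** Choose $c_j$ with $\mathbb O_j^\top c_j=P_jb_j/\mu_j$, reading $0/0$ as $0$, and with $\|c_j\|_\infty\le\kappa P_j/2$. This is possible by condition 1 and the dual form of (7). Then $K_jc_j=v_j$, so $F_jc_j=N_jc_{j-1}$ and $\hat P_j\ge P_j/2$. Hence (8) holds.

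**Accuracy.** Take any solution of (8). Put $\hat v_j=K_jc_j$ and $R=\max_j\hat P_j/P_j$. By (7), (8) and condition 2,
$$\|\hat v_j-B_j\hat v_{j-1}\|_1\le\frac{6\epsilon_0\kappa}{\gamma}(\hat P_{j-1}+\hat P_j)\le2\epsilon_0\kappa^2RP_j.$$
Since $\hat v_0=v_0$, telescoping with condition 3 gives $\|\hat v_l-v_l\|_1\le2H\beta\epsilon_0\kappa^2RP_l$. Therefore
$$\|\hat F_lc_l-\mathbb O_{l+1}v_l\|_1\le(\epsilon_0\kappa+2H\beta\epsilon_0\kappa^2)RP_l\le RP_l/\beta.$$

Summing coordinates gives $R\le1+R/\beta$, so $R\le2$. Thus $\hat F_hc_h/P_h$ is within $2/\beta$ of the target, and its normalized positive part is within $4/\beta$. The expected error is at most $12H^2O/\beta=\gamma\theta/2$. ∎

## D Missing Proofs of Section 5

### D.1 Proof of Proposition 2

For an $S\times k$ matrix $V$ with rows $V_s$, put
$$|V|=\sum_s\|V_s\|_2,\qquad\Phi(V)=\inf_{\det Q=1}|VQ|.$$
Multiplying $V$ on the left by a stochastic matrix increases neither quantity.

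Fix a sensor and a state $\hat s$. Let $u$ be a unit vector parallel to $V_{\hat s}$, and let $Q=2^{1/k}(I-\frac12uu^\top)$. Then $\det Q=1$, so
$$\Phi(E_oV)\le2^{1/k}\Big(|E_oV|-\tfrac12\mathbb O(o\mid\hat s)\|V_{\hat s}\|_2\Big).$$
Average over $\hat s\sim g(\cdot\mid o)$ for an optimal guessing rule $g$, and sum over $o$. This gives
$$\sum_o\Phi(E_oV)\le2^{1/k}(1-\rho/2)|V|\le e^{-\rho/4}|V|.$$
Applying this to $VQ$ and taking the infimum over $Q$, we obtain
$$\sum_o\Phi(E_oV)\le e^{-\rho/4}\Phi(V). \tag{9}$$

We may assume that both dimensions of $B_z$ are at least $k$, since otherwise $\sigma_k(B_z)=0$. Let $Z$ be a standard Gaussian matrix with $k$ columns. By (2), $B_zZ=\Psi V_z$, where $V_z$ is obtained from $\Omega Z$ by the observation and transition matrices along $z$. Iterating (9) gives, for every policy $\pi$,
$$\mathbb E\sum_z\pi(z)\Phi(V_z)\le e^{-\rho L/4}\,\mathbb E|Z|\le d\sqrt k\,e^{-\rho L/4}. \tag{10}$$

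Write $\mathrm{vol}(W)=\det(W^\top W)^{1/2}$. Whenever $\det Q=1$,
$$\mathrm{vol}(B_zZ)^{1/k}\le\|\Psi V_zQ\|_{\rm op}\le\sqrt d\,|V_zQ|.$$
So $\mathrm{vol}(B_zZ)^{1/k}\le\sqrt d\,\Phi(V_z)$.

Projecting onto the top $k$ right singular vectors of $B_z$ gives $\mathrm{vol}(B_zZ)\ge\sigma_k(B_z)^k|\det Z'|$, where $Z'$ is a $k\times k$ standard Gaussian matrix. The variable $|\det Z'|$ is a product of independent variables $\chi_1,\dots,\chi_k$. By Jensen's inequality,
$$\mathbb E|\det Z'|^{1/k}\ge\exp(\mathbb E\log\chi_1)>1/2.$$
Hence $\sigma_k(B_z)\le2\sqrt d\,\mathbb E\Phi(V_z)$. Combine this with (10) and $k\le d$. ∎

### D.2 Proof of Theorem 2

By Proposition 2, the chosen $k$ and $L$ satisfy Assumption 1, and
$$A^{O(L)}(dH\Lambda/\epsilon)^{O(k)}=(dH\Lambda/\epsilon)^{O(\log A/\rho)}.$$
Apply Theorem 1 with the three predictors of Proposition 1. For planning, the episodes are simulated from the model.

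An $\alpha$-weakly revealing sensor is $(\alpha/\sqrt S)$-observable, by comparison of norms. It also has $\rho\ge\alpha^2$. Dobson et al. (2026) prove this up to a constant, and we include a short argument.

Take the polar decomposition $\mathbb O=UW$, where $U$ has orthonormal columns and $W\succeq\alpha I$. The rows of $U$ have norm at most one, so there is a guessing rule with $g(s\mid o)\ge U_{os}^2$. By Cauchy–Schwarz,
$$\alpha\le W_{ss}=\sum_oU_{os}\mathbb O(o\mid s)\le\Big(\sum_o\mathbb O(o\mid s)\,g(s\mid o)\Big)^{1/2}.\qquad∎$$

### D.3 Proof of Theorem 3

A sensor is a *$\lambda$-erasure on $m$ groups* if there are distributions $\mu_1,\dots,\mu_m$ with disjoint supports that have the following property. Under each $\mu_i$, the observation displays the state with probability $\lambda$. Otherwise it is a *silent* symbol whose law does not depend on $i$.

**Lemma 7.** Under rETH there is a constant $c_0>0$ such that the following holds. Fix $A\ge2$, $g\ge1$, $0<\lambda\le1/2$, and a $\lambda$-erasure on at least $2g+8$ groups. Planning with this sensor cannot be done in time
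$$(H/\epsilon)^{c_0\min(g,\ \log A/\lambda)}\cdot\mathrm{poly}(\text{input length}).$$

*Proof.* In positive 1-in-3 SAT, each clause requires three Boolean variables to sum to one. By sparsification (Impagliazzo et al., 2001) and the standard linear-size reduction, rETH excludes time $2^{c_1N}$ for instances with $N$ variables and at most $N$ clauses, for some $c_1>0$.

*Encoding.* Let each action set $\lfloor\log_2A\rfloor$ variables, with surplus actions copying the all-zero action. An assignment is then a sequence $a=(a_1,\dots,a_{N'})$ with $N'=O(N/\log A+1)$. Take $H=N'+1$.

Divide the clauses into $g$ parts of size at most $\lceil N/g\rceil$. In part $l$, write the clause sums as the digits of a base-4 integer $U_l(a)$. Let $t_l$ be the integer whose digits are all one. The assignment is satisfying exactly when $U_l(a)=t_l$ for every $l$. Moreover,
$$U_l(a)=\sum_hu_{lh}(a_h),\qquad 0=u_{lh}(\mathbf 0)\le u_{lh}(a_h)\le u_{lh}(\mathbf 1).$$

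*Dynamics.* There are $g+4$ modes: *linear*, *square*, *source*, *sink*, and $1,\dots,g$. The initial mode is uniform on the first three. Put
$$W_h=1+\sum_l\sum_{h'\ge h}u_{lh'}(\mathbf 1).$$
At step $h$, the source moves to mode $l$ with probability $u_{lh}(a_h)/W_h$. It stays with probability $W_{h+1}/W_h$, and moves to the sink otherwise. All other modes are absorbing. Starting from the source, the process is thus in mode $l$ at step $h$ with probability $\sum_{h'<h}u_{lh'}(a_{h'})/W_1$.

Assign the following penalties at step $h$:

| Mode | Penalty |
|---|---|
| linear | $2\sum_lt_l\,(u_{lh}(\mathbf 1)-u_{lh}(a_h))$ |
| square | $\sum_lu_{lh}(a_h)^2$ |
| $l\in[g]$ | $2W_1u_{lh}(a_h)$ |
| source, sink | $0$ |

For a fixed sequence $a$, the expected total penalty is
$$\tfrac13\sum_l(U_l(a)-t_l)^2+\text{a constant independent of }a. \tag{11}$$

Let $Z=O_g(1)\,2^{O(N/g)}$ bound all penalties. Give each mode a marked and an unmarked copy. The state at step $h+1$ is marked with probability $(1-\lambda)^{N'-h}/Z$ times the penalty at step $h$. Identify the $2g+8$ copies with groups of the sensor, drawing the state afresh from the appropriate $\mu_i$ at every step. Pay reward $1/H$ whenever an unmarked state is displayed. The value of a policy is then a constant minus $\lambda/H$ times the expected number of marks.

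*Reduction.* Once a state has been displayed, all further penalties can be avoided: play $\mathbf 1$ in the linear mode and $\mathbf 0$ in every other mode.

The first $h$ observations are silent with probability $(1-\lambda)^h$, and silent observations are independent of the modes. Let $a$ be the random action sequence that the policy produces on independent silent symbols. The expected number of marks caused by actions taken before the first display equals $(1-\lambda)^{N'}/Z$ times the expectation of (11).

Set $\epsilon=\lambda(1-\lambda)^{N'}/(6HZ)$. If the instance is satisfiable, an $\epsilon$-optimal policy must produce a satisfying $a$ with probability at least $1/2$. We can sample $a$ and check it. The POMDP has a description of length $\mathrm{poly}(N)$, and
$$H/\epsilon=2^{O(N/g+\lambda N/\log A)}\,\mathrm{poly}(N).$$
For a small enough absolute constant $c_0$, the assumed planner contradicts rETH. ∎

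**Lemma 8.** Suppose $m\ge6$ and $\rho(\mathbb O)\le m^{-4}$. Then $\mathbb O$ has a $(1/m)$-observable refinement that is a $(3/m)$-erasure on $m$ groups.

*Proof.* By the minimax theorem, there is a prior $\mu$ with
$$\sum_o\max_s\mu(s)\mathbb O(o\mid s)=\rho(\mathbb O).$$
Assign each state independently and uniformly to one of $m$ groups $G_1,\dots,G_m$. Put $q=\mathbb O\mu$ and $q_i=m\,\mathbb O(\mu\mathbf 1_{G_i})$. Then $\mathbb Eq_i=q$ and
$$\mathrm{Var}\,q_i(o)\le m\,q(o)\max_s\mu(s)\mathbb O(o\mid s).$$
Bounding a maximum by a Euclidean norm and using Cauchy–Schwarz,
$$\mathbb E\sum_o\max_i|q_i(o)-q(o)|\le m\sqrt{\rho(\mathbb O)}\le1/m.$$

Fix a partition for which this sum is at most $1/m$, and let $\mu_i=\mu(\cdot\mid G_i)$. We have $|m\mu(G_i)-1|\le1/m$. So the measure $\min_iq_i/(1+1/m)$ lies below every $\mathbb O\mu_i$ and has mass at least $1-2/m$. Scale it down to a measure $w$ of mass $1-3/m$. Then $w\le(1-1/m)\mathbb O\mu_i$ for every $i$.

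Define the refinement as follows. Given $s\in G_i$, draw $o\sim\mathbb O(\cdot\mid s)$. Output $o$ alone with probability $w(o)/(\mathbb O\mu_i)(o)$, reading $0/0$ as $0$. Otherwise output $(o,s)$.

Under $\mu_i$, the silent outputs have measure exactly $w$. Every state is displayed with probability at least $1/m$, which gives $(1/m)$-observability. ∎

**Part (a).** Take $g=\lceil\log A/\rho\rceil$. Use the sensor on $2g+8$ states that displays the state with probability $\rho$ and is otherwise silent. It is $\rho$-observable and has guessing probability at least $\rho$. Apply Lemma 7. A learner yields a planner when its episodes are simulated, so the bound also holds for learning.

**Part (b).** Theorem 2 shows that statement 1 implies statements 2 and 3.

Suppose statement 1 fails. By Lemma 8 and monotonicity, for every $m\ge10$ the class contains a $(1/m)$-observable sensor that is a $(3/m)$-erasure on $m$ groups. For this fixed sensor, $S$, $O$ and $\gamma$ are constants. By Lemma 7, both planning and learning require an exponent $\Omega(m)$ in $H/\epsilon$. Since $m$ is arbitrary, no single polynomial suffices, so statements 2 and 3 both fail. ∎
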